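# Rounding-Up Rents and Pooling in Discrete Screening with Random Cost Offsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider screening with $m$ linear-cost types, quantities in $\{0,\dots,b\}$ with $b>m$, and uncapped integer transfers. Type $i$ has marginal cost $2i$ less an independent uniform offset. The valuation and the prior are smooth and regular, and continuous contracts would serve and separate all types. The principal's loss from discreteness is the sum of a quantity distortion and a rent conceded by rounding transfers up. As $b\to\infty$, the rent's share of the loss tends to $2/3$ if $m\ll b^{2/3}$ and to $2/5$ if $m\gg b^{2/3}$, for every valuation and prior in this class. These limits hold in probability when $m\to\infty$, and for expected values when $m$ is fixed. Optimal menus separate all types if $m\ll b^{1/2}$, but with high probability not if $m\gg b^{1/2}$. If $m\gg b^{2/3}$, their expected size is only of order $(mb)^{2/5}$.

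## 1 Introduction

A principal (she) buys a good from an agent (he) who is privately informed of his marginal cost. Both the good and money come in indivisible units. Francetich and Schipper (2025) observe that she must then round his compensation up, which leaves him a *rounding-up rent* in addition to his information rent. In their linear model, every marginal cost lies the same tiny distance below an integer. This makes the rent proportional to the quantity, so the problem can be solved type by type. Under their assumptions on the valuation, all $m$ types are separated, on a quantity grid whose size $b$ need only be of order $m$.

Suppose instead that the fractional parts of the costs are unrelated to one another. The rent is then an erratic function of the quantities. The principal can avoid much of it by moving to quantities whose cost is nearly a whole number, or by pooling types so that there are fewer transfers to round. How much of the rent does she still choose to pay, and how many types does she still separate?

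We answer these questions for independent uniform offsets, under smoothness and regularity conditions. Her loss $L$ relative to continuous contracts is the sum of the rent $R$ and the virtual surplus lost by moving quantities. Theorems 1 and 2 give the exact asymptotics of $L$ and show that, as $m,b\to\infty$ with $m<b$,
$$\frac RL\to\frac23\quad\text{if } m\ll b^{2/3},\qquad\qquad \frac RL\to\frac25\quad\text{if } m\gg b^{2/3},$$
in probability. Here $\ll$ means that the ratio tends to zero. Neither share depends on the valuation or the prior.

The intuition is as follows. With few types, moving a quantity by up to $h$ units costs about $h^2/b$. It gives $h$ chances of landing near an integer payment, and so leaves a rent of about $1/h$. At the best $h$, the rent is twice the distortion. With many types, the principal forms pools of about $\nu$ types, at a distortion per type proportional to $\nu^2$. She chooses both the location and the size of each quantity step, and she rounds only once per pool. The rent per type is thus proportional to $\nu^{-3}$, and at the best $\nu$ it is two thirds of the distortion. The difficulty in proving this is that each rent depends on a difference of quantities, so all her choices are linked.

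Theorem 3 locates two thresholds for pooling. It first appears when $m$ is of order $b^{1/2}$, and it becomes pervasive beyond $b^{2/3}$. When $b$ is proportional to $m$, the expected number of contracts is of order $m^{4/5}$.

Our benchmark is the classical model of Mussa and Rosen (1978) and Baron and Myerson (1982). Wilson (1993) and Bergemann, Yeh, and Zhang (2021) show that limiting a menu to $n$ contracts costs order $n^{-2}$. We borrow their estimate of the cost of a pool, but our $n$ is endogenous. Bergemann, Heumann, and Morris (2026) obtain endogenous pooling from a different source, the seller's control of information. Work on rounding menus, such as Babaioff, Gonczarowski, and Nisan (2022), bounds the revenue lost by particular rounding schemes. We know of no earlier result on the composition of the loss at the discrete optimum.

We also use several known techniques. Building convex lattice polygons from reduced fractions goes back to Jarník (1926). Marklof (2010) obtains the limit law of another integer problem from random lattices, and we rely on a classical equidistribution theorem stated there. Our block arguments follow the subadditive method of Beardwood, Halton, and Hammersley (1959). Reading shares from a degree of homogeneity is Euler's argument for factor shares.

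Section 2 sets up the model, and Section 3 decomposes the loss. Sections 4 and 5 treat few and many types, Section 6 studies pooling, and Section 7 concludes. The appendices prove two limit lemmas.

## 2 Model

Let $1\le m<b$ be integers. A contract $(q,t)$ consists of a quantity $q\in\{0,\dots,b\}$ and a nonnegative integer transfer $t$. It gives $v(q)-t$ to the principal and $t-\theta q$ to an agent of type $\theta$, whose outside option is $(0,0)$. The types are
$$\theta_i=2i-\omega_i,\qquad i=1,\dots,m,$$
where the *offsets* $\omega_i$ are independent and uniform on $[0,1)$. The principal knows the offsets but not the agent's index $i$. The symbols $\mathbb P$ and $\mathbb E$ refer to the offsets, whose randomness serves to describe a typical instance.

Francetich and Schipper take $\theta_i=i-1/\gamma$ with $\gamma>b$. Our factor 2 keeps adjacent types at least one unit apart, as they are there. Unlike them, we do not cap transfers.

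To compare problems of different sizes, fix a function $u$ and a distribution function $F$ on $[0,1]$. With $\theta_0=0$, set
$$v(q)=2mb\,u(q/b),\qquad x_i=\frac{\theta_i}{2m},\qquad P_i=F(x_i),\qquad p_i=P_i-P_{i-1}.$$
Type $\theta_i$ has probability $p_i$. With the remaining probability $1-P_m$ there is no agent, which does not affect optimal menus.

**Assumption 1.** *The following hold throughout.*

1. *$F$ has a positive $C^1$ density $f$ on $[0,1]$, and $\psi(x):=x+F(x)/f(x)$ satisfies $\psi'>0$.*
2. *$u$ is $C^2$ on $[0,1]$, with $u(0)=0$, $u''<0$, $u'(0)>\psi(1)$, and $u'(1)\le0$.*

The last two inequalities rule out shutdown and a binding quantity cap in the benchmark. Define $y(x)$ by $u'(y(x))=\psi(x)$, and let
$$A(x):=f(x)\,|u''(y(x))|,\qquad \beta(x):=|y'(x)|.$$

Limits are taken as $b\to\infty$ with $m=m(b)$, before any auxiliary parameter is varied. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $u$ and $F$ and may change from line to line. We write $\{\cdot\}$ for the fractional part and $\Delta:=b/m$.

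## 3 Distortion Versus Rounding-Up Rent

### 3.1 The Reduced Problem

The virtual cost $\varphi_i:=(\theta_iP_i-\theta_{i-1}P_{i-1})/p_i$ equals $2m$ times the mean of $\psi$ on $[x_{i-1},x_i]$ under $F$. Hence $\varphi_{i+1}-\varphi_i\asymp1$. With continuous contracts, the optimal quantities solve $v'(q_i^*)=\varphi_i$.

For any quantities, put $q_{m+1}=0$ and call $a_i:=q_i-q_{i+1}$ the $i$th *step*. Assumption 1 gives, for all offsets,
$$p_i\asymp\frac1m,\quad P_i\asymp\frac im,\quad a_i^*\asymp\Delta\ \ (i<m),\quad a_m^*\asymp b,\quad b-q_1^*\ge c\Delta,\tag{1}$$
as well as $q_i^*=b\,y(i/m)+O(\Delta)$.

Awarding $z$ units to type $i$ sacrifices the virtual surplus
$$\ell_i(z):=p_i\left[v(q_i^*)-v(z)-\varphi_i(q_i^*-z)\right].$$
Since $\ell_i''\asymp1/b$, for $z,z'\in[0,b]$ and $0<\eta\le1$ we have
$$\ell_i(z)\asymp\frac{(z-q_i^*)^2}{b},\qquad \ell_i(z')\le(1+\eta)\,\ell_i(z)+\frac{C(z-z')^2}{\eta b}.\tag{2}$$
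Moreover, uniformly over $|z-q_i^*|=o(b)$,
$$\ell_i(z)=(1+o(1))\,w_i\frac{(z-q_i^*)^2}{b},\qquad w_i:=mp_i\,|u''(q_i^*/b)|\asymp1.\tag{3}$$

**Proposition 1 (Decomposition).** *Integer quantities in $[0,b]$ are implementable if and only if they are nonincreasing. At the cheapest transfers, the principal's profit falls short of the continuous optimum by $D+R$, where*
$$D:=\sum_{i=1}^m\ell_i(q_i),\qquad R:=\sum_{i=1}^mP_i\,\{\omega_ia_i\}.$$

*Proof.* Necessity of monotonicity is standard. With $t_{m+1}=0$, the participation constraint of type $m$ and the local upward incentive constraints require
$$t_i-t_{i+1}\ge\lceil\theta_ia_i\rceil=\theta_ia_i+\{\omega_ia_i\}.$$
Impose equality. The local downward constraints hold because $\lceil\theta_ia_i\rceil\le2ia_i\le\theta_{i+1}a_i$, and single crossing gives the remaining constraints. Summing by parts, the expected transfer is $\sum_iP_i(t_i-t_{i+1})=\sum_ip_i\varphi_iq_i+R$. □

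Thus $R$ is what the agent receives beyond what the same quantities would earn him if money were divisible. Let $L:=\min(D+R)$. In our results, $D$, $R$, and the number $n$ of distinct values among $q_1,\dots,q_m$ refer to any measurable selection of optimal menus. Almost surely all costs are irrational, so no type is indifferent between distinct contracts and no tie-breaking convention is needed.

**Example 1.** Let $F$ be uniform, $u(y)=3y-\frac32y^2$, and $b=6m$. Then $v(q)=bq-\frac12q^2$ and $q_i^*=b-\theta_i-\theta_{i-1}$. If every offset equals $1/\gamma<1/b$, then $R=\sum_ip_iq_i/\gamma$, which is the expected rounding-up rent of Francetich and Schipper. Each optimal $q_i$ is an integer nearest to $q_i^*-1/\gamma$, so $n=m$. With independent offsets, Theorem 3 will give $\mathbb En\asymp m^{4/5}$. □

### 3.2 Two Tools

The first tool finds steps with a small rent.

**Lemma 1.** *For $T>0$, let $h_i$ be the least positive integer $h$ such that any $h$ consecutive integers include an $a$ with $\{\omega_ia\}\le h^2/T$. Then $\mathbb P(h_i>h)\le6T/h^3$ for every positive integer $h$.*

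*Proof.* By Dirichlet's theorem, some reduced fraction $r/d$ with $d\le h$ satisfies $|\omega_i-r/d|<1/(dh)$. As $a$ runs over $d$ consecutive integers, the points $\omega_ia$ come within $1/d$ of every point of a translate of $\frac1d\mathbb Z$, modulo 1. So one of them has $\{\omega_ia\}\le3/d$. Hence $h_i>h$ forces $d<3T/h^2$. Each value of $d$ accounts for a set of offsets of measure at most $2/h$. □

Consider real targets $b\ge z_1\ge\dots\ge z_m\ge z_{m+1}=0$ and an integer $0\le q_{i+1}\le z_{i+1}$. We can choose an integer $q_i\ge q_{i+1}$ with
$$0\le z_i-q_i<h_i,\qquad\{\omega_ia_i\}\le h_i^2/T.\tag{4}$$
If $z_i-q_{i+1}<h_i$, take $a_i=0$. Otherwise choose $a_i$ among the $h_i$ largest integers not exceeding $z_i-q_{i+1}$. We call this a *correction* at $i$. Correcting at $i=m,\dots,1$ with $z=q^*$ and $T=b$ gives, for all $m<b$,
$$\mathbb EL\le C\sum_i\mathbb Eh_i^2/b\le Cmb^{-1/3}.\tag{5}$$

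The second tool recovers the rent from the value of a reweighted problem. For $\alpha>0$, let $L(\alpha):=\min(D+\alpha R)$.

**Lemma 2.** *Let $S=S(b)>0$, $K\in(0,\infty)$, and $\sigma\in(0,1)$. Suppose that $\limsup\mathbb EL/S\le K$.*

*(i) If $\liminf\mathbb EL(\alpha)/S\ge\alpha^\sigma K$ for all $\alpha>0$, then $\mathbb EL/S\to K$ and $\mathbb ER/S\to\sigma K$.*

*(ii) If $\mathbb E(\alpha^\sigma K-L(\alpha)/S)_+\to0$ for all $\alpha>0$, then $L/S\to K$ and $R/S\to\sigma K$ in mean.*

*Proof.* The claims about $L$ follow from the case $\alpha=1$. Evaluating $D+\alpha R$ at an optimal menu gives $(\alpha-1)R\ge L(\alpha)-L$. So, in the respective sense, $R/S$ is asymptotically at least $K(\alpha^\sigma-1)/(\alpha-1)$ if $\alpha>1$, and at most that number if $\alpha<1$. Let $\alpha\to1$ from both sides. □

In each of the next two sections, we let the principal leave the grid at a price $M$. We find the limit of this relaxed problem and show that it becomes homogeneous in $\alpha$ as $M\to\infty$. We then move its solution back onto the grid at negligible cost.

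## 4 Screening with Few Types

**Theorem 1 (The share 2/3).**

*(i) If $m$ is fixed, then $b^{1/3}\,\mathbb EL$ has a finite positive limit and $\mathbb ER/\mathbb EL\to2/3$.*

*(ii) There is an absolute constant $\kappa_{\rm few}\in(0,\infty)$ such that, if $m\to\infty$ and $m\ll b^{2/3}$, then*
$$\frac{L}{mb^{-1/3}}\to\kappa_{\rm few}\int_0^1A^{1/3}F^{2/3}\,dx\ \text{ in mean},\qquad\frac RL\to\frac23\ \text{ in probability}.$$

*Proof.* Put $H=b^{1/3}$ and $S=m/H$. In both cases $\Delta/H\to\infty$.

**Step 1: The relaxed problem.** Measure deviations by $e_i=(q_i-q_i^*)/H$, with $e_{m+1}=0$. The rescaled steps and rents available at $i$ are points of the affine lattice
$$\Lambda_i:=\left\{\left(\frac{a-a_i^*}{H},\ H(t+\omega_ia)\right):a,t\in\mathbb Z\right\},$$
which has covolume one. For $M>0$, define
$$g_i(\delta):=\min\big(\{M\}\cup\{\alpha P_ir:\ r\ge0,\ (\delta,r)\in\Lambda_i\}\big),$$
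$$V:=\min_{e\in\mathbb R^m}\sum_{i=1}^m\left[w_ie_i^2+g_i(e_i-e_{i+1})\right]\le mM.$$
Resetting one $e_i$ to zero raises $\sum_j g_j$ by at most $2M$. Hence minimizers satisfy $|e_i|\le C\sqrt M$.

Similarly, start from a minimizer of $D+\alpha R$ and reset $e_i$ to zero wherever $H\ell_i(q_i)>2M$. Each reset saves more distortion than it adds to $\sum_jg_j$, and (3) applies at the remaining indices. Thus
$$HL(\alpha)\ge(1-o(1))\,V.\tag{6}$$

**Step 2: Its limit.** By Lemma A1, any fixed number of consecutive $\Lambda_i$ converge in distribution to independent Haar-random affine lattices, independent of the offsets. For a fixed number of indices and positive weights $w_i,P_i$, the value $V$ depends on finitely many lattice points. These move continuously with the lattices, and they gain or lose admissibility only by crossing the horizontal axis. So $V$ is continuous wherever no lattice meets that axis, an event of limiting probability one.

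Haar measure is invariant under the substitution $e=\lambda e'$, $r=r'/\lambda$. For fixed $m$, the weights do not depend on $b$, so $\mathbb EV/m$ has a limit $K^M(\alpha)$. Taking $\lambda=\alpha^{1/3}$ gives $K^M(\alpha)=\alpha^{2/3}K^{M\alpha^{-2/3}}(1)$. Therefore
$$K^M(\alpha)\uparrow\alpha^{2/3}K\quad\text{as }M\to\infty,\qquad\text{where }K:=\sup_MK^M(1).\tag{7}$$

If $m\to\infty$, cut the indices into blocks of length $k\ge2$. Solve each block separately, with the deviation following its last index set to zero. Each cut alters one term that lies in $[0,M]$. So the block values sum to $V+O(Mm/k+Mk)$.

Let $k\kappa_k(M)$ be the expected value of a block with independent Haar lattices, with $(\theta_i-\theta_{i-1})/2$ in place of $w_i$, and with 1 in place of $\alpha P_i$. The same cutting bound shows that $k\kappa_k(M)$ is additive in $k$ up to an error of $M$. Hence $\kappa_k(M)$ converges to some $\kappa(M)\le M$, which is nondecreasing in $M$.

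In the block containing $\lceil xm\rceil$, where $0<x<1$, we have $P_i\to F(x)$ and $w_i-A(x)(\theta_i-\theta_{i-1})/2\to0$. Taking $\lambda^3=\alpha F/A$ shows that its expected value tends to $ks\,\kappa_k(M/s)$, where
$$s=s(x):=A^{1/3}(\alpha F)^{2/3}.$$
Block values are at most $kM$, and nonadjacent blocks are independent. By bounded convergence and Chebyshev's inequality, and then letting $k\to\infty$,
$$V/m\to K^M(\alpha):=\int_0^1s\,\kappa(M/s)\,dx\quad\text{in mean}.$$
So (7) holds again, with $K=\kappa_{\rm few}\int A^{1/3}F^{2/3}$ and $\kappa_{\rm few}:=\sup_M\kappa(M)$.

In both cases $K<\infty$, by (5) and (6). To see that $K>0$, recall that the expected number of points of a Haar affine lattice in a set equals the set's area. So the lattice misses $[-\frac12,\frac12]\times[0,\frac12]$ with probability at least $\frac12$. When $\Lambda_i$ does, either $\max(|e_i|,|e_{i+1}|)\ge\frac14$ or $g_i\ge\min(M,\alpha P_i/2)$.

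By (6) and (7), the lower bounds required in Lemma 2 hold with $\sigma=2/3$.

**Step 3: Returning to the grid.** Let $\alpha=1$, let $e$ attain $V$, and set $z_i=q_i^*+He_i$. For large $b$, these targets are decreasing and lie in $[0,b]$, by (1). Call step $i$ *good* if $g_i(e_i-e_{i+1})<M$. In that case $a=z_i-z_{i+1}$ is an integer and $g_i=HP_i\{\omega_ia\}$. At most $V/M$ steps are not good.

Fix $\eta\in(0,1]$, and put $T=\eta^3b/12$ and $h=\lceil\eta H\rceil$. Lemma 1 gives $\mathbb P(h_i>h)\le\frac12$. Construct integers $q_m,\dots,q_1$ as follows. If step $i$ is good and $z_{i+1}-q_{i+1}\le h$, set $a_i=z_i-z_{i+1}$. Otherwise make a correction. Let $I$ be the set of corrected indices. Outside $I$ we have $0\le z_i-q_i\le h$, so (2)–(4) give
$$HL\le(1+\eta+o(1))\,V+C\eta m+C\eta^{-3}\sum_{i\in I}(h_i/H)^2.\tag{8}$$

If $i\in I$ and step $i$ is good, then $i+1\in I$ and $h_{i+1}>h$. So for every $k$ and every $i\in I$, either one of the steps $i,\dots,i+k-1$ is not good, or $h_{i+1},\dots,h_{i+k}$ all exceed $h$. The $h_i$ are independent, and $\mathbb EV\le Cm$ by (5) and (6). Hence
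$$\mathbb E|I|/m\le Ck/M+2^{-k}.$$
This is arbitrarily small for large $M$ and $k=\lceil\sqrt M\rceil$. By Lemma 1, the variables $(h_i/H)^2$ are uniformly integrable. So the expectation of the last term of (8), divided by $m$, vanishes as $M\to\infty$. Thus $\limsup\mathbb EL/S\le(1+\eta)K+C\eta$. Let $\eta\to0$ and apply Lemma 2. □

## 5 Screening with Many Types

When $m\gg b^{2/3}$, the deviations used in Section 4 exceed the benchmark steps, and the monotonicity constraints can no longer be ignored.

**Theorem 2 (The share 2/5).** *There is an absolute constant $\kappa_{\rm many}\in(0,\infty)$ such that, if $b^{2/3}\ll m<b$, then*
$$\frac{L}{(mb)^{1/5}}\to\kappa_{\rm many}\int_0^1A^{3/5}F^{2/5}\beta^{4/5}\,dx\ \text{ in mean},\qquad\frac RL\to\frac25\ \text{ in probability}.$$

*Proof.* The units of quantity, of pool length, and of cost per pool are now
$$H:=(b^3/m^2)^{1/5},\qquad\nu:=H/\Delta,\qquad\varepsilon:=\frac1{\nu H}=\frac{\nu H^2}{b}.$$
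Each of $H$, $\nu$, and $m/\nu=b/H=(mb)^{2/5}$ tends to infinity. Put $S:=\varepsilon m/\nu=mH^2/b=(mb)^{1/5}$.

**Step 1: The relaxed problem.** A *lot* of type $i$ is a reduced fraction $r/d\in[0,\omega_i]$. It stands for an order of $d$ units at the integer price $2id-r$. Its *size* is $\xi=d/H$, its *markup* is $\mu=\nu H^2(\omega_i-r/d)$, and its rent is $d\omega_i-r=\varepsilon\xi\mu$.

A step $a\ge1$ consists of copies of the lot obtained by reducing $\lfloor\omega_ia\rfloor/a$, and their rents sum to $\{\omega_ia\}$. Conversely, any lots totalling $a$ units have total rent at least $\{\omega_ia\}$, since that total is nonnegative and congruent to $\omega_ia$ modulo 1.

Fix $\xi,\mu>0$. There are $(3/\pi^2+o(1))\,\xi^2H^2$ reduced fractions in $[0,1)$ with denominator at most $\xi H$. They are at least $(\xi H)^{-2}$ away from one another and from 1. Since $\nu\to\infty$, a type eventually has at most one lot with size at most $\xi$ and markup at most $\mu$. It has one with probability
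$$(1+o(1))\,\frac{3\xi^2\mu}{\pi^2\nu},\tag{9}$$
independently across types.

In the relaxed problem, the principal picks real quantities $b\ge z_1\ge\dots\ge z_m\ge0$. For $i<m$, she writes $z_i-z_{i+1}$ as a sum of lots of type $i$ and an off-grid amount $\zeta_i\ge0$. Let $V$ be the minimum of
$$\sum_i\ell_i(z_i)+\alpha\sum_{i<m}P_i\cdot(\text{rent of the lots in step }i)+\frac{M\varepsilon}{H}\sum_{i<m}\zeta_i.$$
Then $V\le L(\alpha)$. Taking $z=q^*$ and no lots gives $V\le MS$.

**Step 2: Returning to the grid.** Fix $\eta\in(0,1]$ and take a minimizer for $\alpha=1$ and $M=\eta^{-3}$. If $\zeta_i>0$, we can slightly lower $z_i$, or slightly raise $z_{i+1}$, without increasing the total off-grid amount. Optimality then requires $z_i\le q_i^*$ and $z_{i+1}\ge q_{i+1}^*$. Hence $\zeta_i\le C\Delta$ for all $i<m$.

Call a type *flexible* if it has a lot of size at most $\eta$ and markup at most $M$. By (9), this has probability at least $c/(\eta\nu)$. Set $q_m=\lfloor z_m\rfloor$. For $i=m-1,\dots,1$, use the lots of the relaxed solution. If $i$ is flexible, also add as many copies of its small lot as the constraint $q_i\le z_i$ allows.

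The added lots total at most $1+\sum_i\zeta_i$ units, at a rent of at most $M\varepsilon/H$ per unit. Their rent is therefore covered by the off-grid charge, up to $o(S)$. The rent on step $m$ is below $1=o(S)$. Finally,
$$0\le z_i-q_i\le\eta H+C\Delta G_i,$$
where $i+G_i$ is the first index from $i$ on that is flexible or equal to $m$. Comparison with a geometric variable gives $\mathbb EG_i^2\le C(\eta\nu)^2$, so $\mathbb E(z_i-q_i)^2\le C\eta^2H^2$. By (2),
$$\mathbb EL\le(1+\eta)\,\mathbb EV+C\eta S+o(S).\tag{10}$$
In particular, the case $\eta=1$ gives $\mathbb EL\le CS$.

**Step 3: Cutting into blocks.** Let $\alpha$ and $M$ be arbitrary again. Fix $k$ and put $N=\lfloor k\nu\rfloor$. For $1\le j\le m-N$, let $W_j$ be the least relaxed cost of the indices and steps $j,\dots,j+N-1$, subject to $z_j=q_j^*$ and $z_{j+N}=q_{j+N}^*$. Then $W_j\le CMk\varepsilon$. Put $\overline W:=N^{-1}\sum_jW_j$.

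Concatenate the blocks whose $j$ lies in one residue class modulo $N$, using $z=q^*$ at the leftover indices. Averaging over the classes gives
$$V\le\overline W+CMk\varepsilon=\overline W+o(S).\tag{11}$$

For the converse, take a minimizer for $V$ and fix $B\ge1$. Call $i$ *far* if $|z_i-q_i^*|>BH$. By (2) and $V\le MS$, at most $CMm/B^2$ indices are far. Choose $N'\asymp B\nu$ so that $q^*$ falls by at least $BH$ over any $N'$ steps. Let $k$ be large enough that $N>2N'$.

Suppose that neither $j+N'$ nor $j+N-N'$ is far. Keep the minimizer between these two indices, extend it as a constant on each side, and reach the prescribed end values by two off-grid steps. This is feasible for $W_j$, and the added parts cost at most $C(B^3+MB)\varepsilon$. For every other $j$, use $W_j\le CMk\varepsilon$. Each index lies in at most $N$ blocks, so
$$\overline W\le V+C\left(\frac{B^3+MB}{k}+\frac{M^2}{B^2}\right)S.\tag{12}$$

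**Step 4: The limit.** Consider a Poisson process of lots $(\tau,\xi,\mu)\in[0,k]\times(0,\infty)^2$ with intensity $(6/\pi^2)\,\xi\,d\tau\,d\xi\,d\mu$. Choose finitely many lots, with repetition, and a nonnegative measure $Z$ on $[0,k]$. Each chosen lot contributes an atom of mass $\xi$ at $\tau$. These atoms and $Z$ must have total mass $\beta k$. With $Q$ the distribution function of their sum, the *Poisson problem* is to minimize
$$A\int_0^k(Q(\tau)-\beta\tau)^2\,d\tau+\alpha F\sum_{\text{chosen lots}}\xi\mu+M\,Z([0,k]).\tag{13}$$
By Lemma B1, $\mathbb EW_{\lceil xm\rceil}/\varepsilon$ tends to its expected value, with $A,\beta,F$ evaluated at $x\in(0,1)$.

Write $k\tilde\kappa_k(M)$ for this expected value when $A=\beta=\alpha F=1$. It is at most $kM$, and it is subadditive in $k$ by concatenation. So $\tilde\kappa_k(M)$ converges as $k\to\infty$ to some $\tilde\kappa(M)$, which is nondecreasing in $M$. Let $\kappa_{\rm many}:=\sup_M\tilde\kappa(M)$.

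For general parameters, let $\lambda^5=\alpha F\beta^2/A$ and substitute
$$\xi=\lambda\xi',\qquad Q=\lambda Q',\qquad\tau=\lambda\tau'/\beta,\qquad\mu=\beta\mu'/\lambda^3.$$
This preserves the intensity and gives the first two terms of (13) the common coefficient $A\lambda^3/\beta$. The expected value is therefore $ks\,\tilde\kappa_{\beta k/\lambda}(M\beta/s)$, where now
$$s:=A\lambda^2=A^{3/5}(\alpha F)^{2/5}\beta^{4/5}.$$

The variables $W_j/\varepsilon$ are bounded, and two of them are independent when their indices differ by more than $N+1=o(m)$. Hence $\overline W/S\to\int s\,\tilde\kappa_{\beta k/\lambda}(M\beta/s)\,dx$ in mean. Letting $k\to\infty$ and then $B\to\infty$ in (11) and (12) gives
$$V/S\to\int_0^1s\,\tilde\kappa(M\beta/s)\,dx\quad\text{in mean}.$$
As $M\to\infty$, this integral increases to $\alpha^{2/5}K$, where $K:=\kappa_{\rm many}\int A^{3/5}F^{2/5}\beta^{4/5}$. Since $\mathbb EL\le CS$, we have $K<\infty$.

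For positivity, take $A=\beta=\alpha F=M=1$. With probability $e^{-3/\pi^2}$, a given unit interval of $\tau$ carries no lot with $\xi,\mu\le1$. On the middle third of such an interval, one of three things happens:

- $Q$ has a jump larger than 1;
- $Q$ rises by less than $1/6$;
- $Q$ rises by at least $1/6$, at a cost of at least 1 per unit.

In the first two cases, the integral of $(Q-\tau)^2$ over the unit interval is at least a positive absolute constant. In the third, the other terms of (13) contribute at least $1/6$. Hence $\tilde\kappa(1)>0$.

Finally, $V\le L(\alpha)$ gives the lower bounds in Lemma 2(ii) with $\sigma=2/5$. Letting $\eta\to0$ in (10) gives $\limsup\mathbb EL/S\le K$. Lemma 2 completes the proof. □

## 6 Pooling

Since virtual costs are strictly increasing, continuous contracts separate all types. Any pooling is thus caused by the grid.

**Theorem 3 (Size of optimal menus).**

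*(i) There is a constant $C_0=C_0(u,F)$ such that $b\ge C_0m^2$ implies $n=m$, for all offsets.*

*(ii) If $m\gg b^{1/2}$, then with probability tending to one every optimal menu has $n<m$.*

*(iii) $\mathbb E(m-n)\le Cm^3b^{-4/3}$. In particular, $n/m\to1$ in mean if $m\ll b^{2/3}$.*

*(iv) If $m\gg b^{2/3}$, then $\mathbb En\asymp(mb)^{2/5}=o(m)$.*

*Proof.* (i) Choose $c_1>0$ with $a_i^*\ge3c_1\Delta$ for all $i$. In an optimal menu, replace every $q_i$ with $|q_i-q_i^*|>c_1\Delta$ by $\lfloor q_i^*\rfloor$. For large $C_0$, all quantities are now within $c_1\Delta$ of the benchmark, so they are strictly decreasing. Each replacement lowers $D$ by at least $cb/m^2-C/b>2$. It affects at most two terms of $R$, each of which lies in $[0,1)$. By optimality, no replacement took place.

(ii) We first claim that there are an integer $J$, a number $c_0>0$, and a nonempty open set $U\subset(0,1)^2$ with the following property. For $(\omega,\omega')\in U$, every integer $a\ge1$, and every real $\bar a\in[0,a]$, some integer $a'\in[0,a]$ satisfies
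$$|a'-\bar a|\le J,\qquad\{\omega a'\}+\{\omega'(a-a')\}\le1-c_0.\tag{14}$$

To see this, start from a pair with $1,\omega,\omega'$ rationally independent. By Kronecker's theorem, for some $J$ the points $j(\omega,-\omega')$ with $0\le j\le J$ meet every axis-parallel square of side $1/8$ in the torus. For all nearby pairs, they meet every such square of side $1/4$. If $a\ge J$, take $J+1$ consecutive integers in $[0,a]$ whose span contains $\bar a$. One of them makes both fractional parts in (14) at most $1/4$. If $a<J$, take $a'=a$; near the initial pair, these finitely many numbers $\{\omega a\}$ stay away from 1. This proves the claim.

Let $\delta=(m\sqrt b)^{-1/2}$, so that $m\delta\to\infty$ and $b\delta^2\to0$. For multiples $i$ of 3 in $[m/2,m-1]$, the events
$$\omega_i\ge1-\delta\quad\text{and}\quad(\omega_{i-1},\omega_{i+1})\in U$$
are independent, with probabilities of order $\delta$. With probability tending to one, one of them occurs and, by (5), $L\le b^{5/6}$. Fix such an $i$, and suppose that an optimal menu has $a:=a_i\ge1$.

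Let $\bar q$ be the mean of $q_i$ and $q_{i+1}$ with weights proportional to $p_i$ and $p_{i+1}$. Apply (14) with $\bar a=q_i-\bar q$, and pool the two types at $q_i-a'$. This adds $a'$ to step $i-1$ and $a-a'$ to step $i+1$. Fractional parts are subadditive, and $\{\omega_ia\}\ge1-\delta a$. So $R$ changes by at most
$$P_{i+1}(1-c_0)-P_i(1-\delta a)\le-c+\delta a+C/m.$$

Pooling at $\bar q$ changes $D$ by at most $Ca/m-ca^2/b$. The first term comes from $\varphi_{i+1}-\varphi_i\le C$, and the second from the concavity of $v$. Moving the pool by at most $J$ further units costs $O((\sqrt{bL}+\Delta)/b)=o(1)$, by (2) and $\ell_i''\asymp1/b$. Maximizing over $a$, the total change in $D+R$ is at most
$$-c+Cb(\delta+1/m)^2+o(1).$$
This is negative for large $b$, contradicting optimality.

(iii) By (1) and (2), a pool of $j$ types contributes at least $c(j^3-j)\Delta^2/b$ to $D$. If the pools have sizes $j_1,\dots,j_n$, then
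$$m-n\le\sum_{r=1}^n(j_r^3-j_r)\le Cm^2L/b.\tag{15}$$
Now apply (5).

(iv) We use the notation of Section 5. Since $\sum_rj_r^3\ge m^3/n^2$, inequality (15) and Theorem 2 give
$$\mathbb En^{-2}\le m^{-2}+C\,\mathbb EL/(mb)\le C(mb)^{-4/5}.$$
The lower bound follows from Jensen's inequality.

For the upper bound, let $\chi_i=(m/i)^{1/4}$. We count the positive steps in three groups.

First, consider those with $\chi_ia_i>H$. Summation by parts, (1), and (2) give
$$\sum_i\chi_ia_i\le\sum_i\chi_ia_i^*+2m^{1/4}\max_i|q_i-q_i^*|\le Cb+Cm^{1/4}\sqrt{bL}.$$
Since $m<b$ and $\mathbb EL\le Cb^{2/5}$, this has expectation at most $Cb$. So the group has expected size at most $Cb/H$.

Second, at most $L/\varepsilon$ steps have $P_i\{\omega_ia_i\}\ge\varepsilon$, and $\mathbb EL/\varepsilon\le Cm/\nu$.

Third, any other positive step requires an integer $1\le a\le H/\chi_i$ with $\{\omega_ia\}\le C\varepsilon m/i$. Each $\{\omega_ia\}$ is uniform, so this has probability at most $C(m/i)^{3/4}/\nu$. These probabilities sum to at most $Cm/\nu$.

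As $b/H=m/\nu=(mb)^{2/5}$, the upper bound follows. □

## 7 Discussion and Conclusion

Table 1 collects the results.

| | $m\ll b^{1/2}$ | $b^{1/2}\ll m\ll b^{2/3}$ | $b^{2/3}\ll m<b$ |
|---|---|---|---|
| Limiting probability that $n=m$ | 1 | 0 | 0 |
| Expected number of contracts | $m$ | $m-o(m)$ | $\asymp(mb)^{2/5}$ |
| Order of $\mathbb EL$ | $mb^{-1/3}$ | $mb^{-1/3}$ | $(mb)^{1/5}$ |
| Limit of $\mathbb ER/\mathbb EL$ | $2/3$ | $2/3$ | $2/5$ |

*Table 1: Optimal discrete menus under Assumption 1 and independent uniform offsets.*

A small common offset preserves the familiar structure of optimal menus on a grid of size proportional to $m$. With independent offsets, the grid must have size of order $m^{3/2}$ before the number of contracts is comparable to the number of types, and of order $m^2$ before all types are separated.

The results have some limits. The rent $R$ is not the agent's net gain from discreteness, because moving quantities also changes his information rents. We characterize $\kappa_{\rm few}$ and $\kappa_{\rm many}$ only as limits, and we do not determine the share when $m$ is exactly of order $b^{2/3}$. The proofs also use independence, so they do not cover a single random offset shared by all types.

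## Appendix A: Random Lattices

A *Haar lattice* is a planar lattice of covolume one drawn from the $\mathrm{SL}_2(\mathbb R)$-invariant probability measure. A *Haar affine lattice* is a Haar lattice $\Lambda^0$ shifted by a uniform element of $\mathbb R^2/\Lambda^0$.

We use the equidistribution of long closed horocycles in the following form (Marklof, 2010, Theorem 4, with $d=2$). If $\omega$ is uniform on $[0,1)$, then as $H\to\infty$ the pair consisting of $\omega$ and $\{(a/H,\,H(t+\omega a)):a,t\in\mathbb Z\}$ converges in distribution to a uniform variable and an independent Haar lattice.

**Lemma A1.** *In the setting of Section 4, fix $k$ and take $k$ consecutive indices, which may depend on $b$. Their lattices $\Lambda_i$, their offsets, and the preceding offset (if any) converge jointly in distribution to mutually independent Haar affine lattices and uniform variables.*

*Proof.* The cited theorem gives the claim for the offsets and the linear parts $\Lambda_i^0$. The shifts lie in compact tori, so the joint laws are tight. We show that every limit law is invariant under translating a single $\Lambda_i$ vertically by any fixed $\rho$.

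Differentiating the conditional mean that defines $\varphi_j$ shows that its partial derivatives in the offsets are $O(1)$. Those of $a_j^*$ are therefore $O(\Delta)$. Replace $\omega_i$ by $\omega_i+\rho/(Ha_i^*)$. Since $a_i^*\ge c\Delta$, the displacement and its derivative in $\omega_i$ both tend to zero uniformly. So the law of the offsets changes by $o(1)$ in total variation, and the new offset lies in $[0,1)$ with probability tending to one.

This replacement moves every $\Lambda_j$ horizontally by $O(H^{-2})$. It moves a point of $\Lambda_i$ with abscissa $\delta$ vertically by $\rho(1+H\delta/a_i^*)$, and $H/a_i^*\to0$. Its effect thus converges to the stated translation, which proves the invariance.

Almost surely, a Haar lattice has no nonzero vertical vector, and then the vertical translations are dense in $\mathbb R^2/\Lambda_i^0$. Conditionally on the offsets and the linear parts, the limiting law of the shifts is therefore invariant under a dense subgroup of the product of the tori. Hence it is uniform. □

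## Appendix B: Random Lots

**Lemma B1.** *In the setting of Section 5, fix $\alpha$, $M$, $k$, and $x\in(0,1)$, and let $j=\lceil xm\rceil$. Then $\mathbb EW_j/\varepsilon$ converges to the expected value of the Poisson problem (13) with parameters $A(x)$, $\beta(x)$, and $F(x)$.*

*Proof.* Place index $i$, and its lots, at $\tau_i=(j+N-i)/\nu$. Set $Q(\tau_i)=(z_i-q_{j+N}^*)/H$ and extend $Q$ as a right-continuous step function. Uniformly over the block,
$$P_i\to F(x),\qquad (q_i^*-q_{j+N}^*)/H-\beta\tau_i\to0.$$
Since sums of the $p_i$ telescope, the measure with mass $w_i/\nu$ at $\tau_i$ has a distribution function that converges uniformly to $A\tau$. Feasible functions $Q$ are monotone and uniformly bounded. Hence (3) and integration by parts give
$$\varepsilon^{-1}\sum_i\ell_i(z_i)-A\int_0^k(Q-\beta\tau)^2\,d\tau\to0,$$
uniformly over feasible $Q$.

In the limit problem, and in the discrete problem for large $b$, lots of size above $\beta k+1$ are infeasible. Lots of markup above $2M/(\alpha F(x))$ are dearer than off-grid amounts. So only the lots in a bounded box matter. By (9) and the Poisson limit theorem for independent rare events, these converge in distribution to the stated Poisson process. By Skorokhod's representation theorem, we may assume that the finitely many lots in the box converge almost surely.

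Almost surely, no integer combination of the limiting sizes equals $\beta k$. So the two problems eventually have the same finite set of feasible multiplicities of lots. Fix one such choice. An off-grid measure that is feasible in either problem becomes feasible in the other after we multiply it by $1+o(1)$ and move its mass by $O(1/\nu)$. This changes $Q$ by $o(1)$ in $L^1$, and hence changes the cost by $o(1)$, uniformly. The minimal values therefore converge. As $W_j/\varepsilon\le CMk$, so do their expectations. □

## References

Babaioff, M., Y. A. Gonczarowski, and N. Nisan (2022). The menu-size complexity of revenue approximation. *Games and Economic Behavior* 134. arXiv:1604.06580.

Baron, D. P., and R. B. Myerson (1982). Regulating a monopolist with unknown costs. *Econometrica* 50.

Beardwood, J., J. H. Halton, and J. M. Hammersley (1959). The shortest path through many points. *Proceedings of the Cambridge Philosophical Society* 55.

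Bergemann, D., T. Heumann, and S. Morris (2026). Screening with persuasion. arXiv:2212.03360.

Bergemann, D., E. Yeh, and J. Zhang (2021). Nonlinear pricing with finite information. Cowles Foundation Discussion Paper 2297.

Francetich, A., and B. C. Schipper (2025). Screening with discrete types and discrete contracts. arXiv:2510.20921, version of October 2026.

Jarník, V. (1926). Über die Gitterpunkte auf konvexen Kurven. *Mathematische Zeitschrift* 24.

Marklof, J. (2010). The asymptotic distribution of Frobenius numbers. *Inventiones Mathematicae* 181. arXiv:0902.3557.

Mussa, M., and S. Rosen (1978). Monopoly and product quality. *Journal of Economic Theory* 18.

Wilson, R. (1993). *Nonlinear Pricing*. Oxford University Press.
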